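\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=red,linkcolor=blue]{hyperref}
\usepackage[left=2cm,right=2cm,top=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title[An elementary proof of boundary controllability with a Robin condition]{An elementary proof of the boundary controllability of a 1D degenerate parabolic equation with a Robin boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

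\begin{abstract}
Galo-Mendoza and L\'opez-Garc\'ia showed that a parabolic equation on $(0,1)$ with diffusion $x^\alpha$, $0\le\alpha<2$, a drift and a subcritical singular potential is null controllable through a weighted Robin condition at $x=0$. They bounded the cost from below and, for data orthogonal to the stationary mode, from above. We give a short real-variable proof of their theorem, with absolute constants. The control is obtained from two step functions by applying difference operators, each of which cancels one eigenvalue. The lower bound is obtained by integrating the control against a nonnegative sum of exponentials. The same two arguments apply to a control at $x=1$.
\end{abstract}

\maketitle

\section{Introduction and main results}
Fix $T>0$ and real parameters $\alpha,\beta,\mu$ such that
\begin{equation}\label{param}
0\le\alpha<2,\qquad \mu<\frac{(1-\alpha-\beta)^2}{4},
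\end{equation}
and put
\[
\kappa:=\frac{2-\alpha}{2}\in(0,1],\qquad
\nu:=\frac1\kappa\sqrt{\frac{(1-\alpha-\beta)^2}{4}-\mu}>0,\qquad
a:=\frac{\alpha+\beta-1}{2}-\kappa\nu .
\]
The differential expression under study and its Lagrange form are
\[
\A u:=-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\frac{\mu}{x^{2-\alpha}}u,\qquad [u,v]:=x^{\alpha+\beta}(uv_x-vu_x).
\]
Our subject is the following system, in which $f\in L^2(0,T)$ acts at the singular endpoint:
\begin{equation}\label{left}
\left\{\begin{aligned}
u_t+\A u&=0 &&\text{in }(0,1)\times(0,T),\\
[u(\cdot,t),x^{-a}](0)=f(t),\quad au(1,t)+u_x(1,t)&=0 &&\text{on }(0,T),\\
u(\cdot,0)&=u_0 &&\text{in }(0,1).
\end{aligned}\right.
\end{equation}
The datum $u_0$ lies in $L^2_\beta:=L^2((0,1);x^\beta\mathrm{d}x)$, with inner product $\langle\cdot,\cdot\rangle_\beta$ and norm $\|\cdot\|_\beta$. Solutions are understood in the weak sense of Definition \ref{weak}. The cost of controllability on a subspace $X\subset L^2_\beta$ is
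\[
\K_X:=\sup_{u_0\in X,\ \|u_0\|_\beta=1}\inf\left\{\|f\|_{L^2(0,T)}:\text{the solution of \eqref{left} satisfies }u(\cdot,T)=0\right\}.
\]
We write $j_k:=j_{\nu+1,k}$, $k\ge1$, for the positive zeros of the Bessel function $J_{\nu+1}$, and $\Phi_0(x):=\sqrt{2(\nu+1)\kappa}\,x^{-a}$ for the stationary mode.

We give a new proof of the main theorem of Galo-Mendoza and L\'opez-Garc\'ia \cite[Theorem 1]{GL}. Throughout, $c$ denotes a positive absolute constant whose value may change from one formula to the next.

\begin{theorem}\label{main}
Let $T>0$ and assume \eqref{param}.
\begin{enumerate}
\item \textbf{Existence of a control.} Every $u_0\in L^2_\beta$ admits a control $f\in L^2(0,T)$ for which the solution of \eqref{left} vanishes at time $T$.
\item \textbf{Upper bound of the cost.} For all $\delta\in(0,1)$,
\[
\K_{\Phi_0^\perp}\le\frac{c\,M\,T^{1/2}}{(\nu+1)\kappa^{5/2}}\exp\left(-\frac T2\kappa^2j_1^2\right),
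\]
where $M=M(T,\alpha,\nu,\delta)$ is given by
\[
M:=\left(1+\frac{1}{(1-\delta)\kappa^2T}\right)\left[\exp\left(\frac{1}{\sqrt2\kappa}\right)+\frac1{\delta^5}\exp\left(\frac{3}{(1-\delta)\kappa^2T}\right)\right]\exp\left(-\frac{(1-\delta)^{3/2}T^{3/2}}{8(1+T)^{1/2}}\kappa^3j_1^2\right).
\]
\item \textbf{Lower bound of the cost.}
\[
\K_{L^2_\beta}\ge\frac1{2\e}\left(1+\frac{j_2^2}{j_1^2}\right)\frac{2^\nu\Gamma(\nu+1)|J_\nu(j_1)|}{(2T\kappa)^{1/2}j_1^\nu}\exp\left(\left(\frac12-\frac{\log2}{\pi}\right)j_2-\left(j_1^2+\frac{j_2^2}{2}\right)\kappa^2T\right).
\]
\end{enumerate}
\end{theorem}

The proof yields slightly more: $\kappa^{-5/2}$ can be replaced by $\kappa^{3/2}$ in the upper bound, and $\frac12-\frac{\log2}{\pi}=0.279\ldots$ by $\frac3{10}$ in the lower bound.

The method also covers the companion system
\begin{equation}\label{right}
\left\{\begin{aligned}
u_t+\A u&=0 &&\text{in }(0,1)\times(0,T),\\
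[u(\cdot,t),x^{-a}](0)=0,\quad au(1,t)+u_x(1,t)&=f(t) &&\text{on }(0,T),\\
u(\cdot,0)&=u_0 &&\text{in }(0,1),
\end{aligned}\right.
\end{equation}
whose cost we denote by $\widetilde\K_X$.

\begin{theorem}\label{second}
Let $T>0$ and assume \eqref{param}.
\begin{enumerate}
\item \textbf{Existence of a control.} Every $u_0\in L^2_\beta$ admits a control $f\in L^2(0,T)$ for which the solution of \eqref{right} vanishes at time $T$.
\item \textbf{Upper bound of the cost.} For all $\delta\in(0,1)$,
\[
\widetilde\K_{\Phi_0^\perp}\le\frac{c\,M\,T^{1/2}}{\kappa^{\nu+1}\Gamma(\nu+2)}\left(\frac{2\nu+1}{4T\e}\right)^{(2\nu+1)/4}\exp\left(-\frac T4\kappa^2j_1^2\right).
\]
\item \textbf{Lower bound of the cost.}
\[
\widetilde\K_{L^2_\beta}\ge\frac{1}{2\e\,(2T\kappa)^{1/2}}\left(1+\frac{j_2^2}{j_1^2}\right)\exp\left(\left(\frac12-\frac{\log2}{\pi}\right)j_2-\left(j_1^2+\frac{j_2^2}{2}\right)\kappa^2T\right).
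\]
\end{enumerate}
\end{theorem}

This is \cite[Theorem 2]{GL} in the form reached at the end of its proof. The statement printed there has $j_{\nu,2}$ instead of $j_{\nu+1,2}$ in the last exponential, apparently by a misprint.

Related cost estimates with Dirichlet controls appear in \cite{BHV,CMV1}. Like \cite{GL}, we start from the moment problem of Fattorini and Russell \cite{FR}, and the novelty lies in how it is treated. In \cite{GL} it is solved by means of growth estimates for an entire function, the multiplier of Tenenbaum and Tucsnak \cite{TT} and the Paley--Wiener theorem. The lower bound there rests on a representation theorem for functions of exponential type. We need none of these tools, nor the Gevrey functions of the flatness approach \cite{MRR,Moyano}. Apart from weak compactness, we quote only the classical facts on Bessel functions listed in the Appendix.

The closest earlier argument that we know is in Marbach's notes \cite[Sections 1.3 and 2.6]{Marbach}. For the heat equation, he controls finitely many modes by inverting a Vandermonde matrix on an equally spaced time grid, and then applies a Lebeau--Robbiano iteration. Here each eigenvalue has its own time step and the steps are summable. The resulting bound does not depend on the number of modes, so no iteration is needed. Cancelling a mode with two delayed impulses is the principle of input shaping \cite{Smith,SS}, and removing frequencies one at a time is also the idea of Haraux's method \cite{Haraux}. For the lower bound we use an exponential sum of the kind introduced by G\"uichal \cite{Guichal}, see also \cite{CMV2}. We estimate it as in Chernoff's bound for a sum of independent exponential random variables.

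Section \ref{setting} reduces both control problems to moment problems. Section \ref{secleft} contains the proof of Theorem \ref{main}, and Section \ref{secright} the few changes needed for Theorem \ref{second}.

\section{Functional setting and well-posedness}\label{setting}
The eigenfunctions, the semigroup and the notion of solution are those of \cite{GL}. We verify the properties that will be used.

Let $E_\nu(x):=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)$, so that $E_\nu(0)=1$, and let $j_0:=0$. For $k\ge0$ define
\[
\lambda_k:=\kappa^2j_k^2,\qquad \Phi_k(x):=\omega_k\,x^{-a}E_\nu(j_kx^\kappa),
\]
where
\begin{equation}\label{omega}
\omega_0:=\sqrt{2(\nu+1)\kappa},\qquad \omega_k:=\frac{\sqrt{2\kappa}\,j_k^\nu}{2^\nu\Gamma(\nu+1)|J_\nu(j_k)|},\quad k\ge1 .
\end{equation}
The map $g\mapsto\kappa^{1/2}x^{(1-\alpha-\beta)/2}g(x^\kappa)$ is unitary from $L^2((0,1);r\dd r)$ onto $L^2_\beta$, and it sends the Fourier--Dini basis \eqref{dini} to $\{\Phi_k\}_{k\ge0}$. The latter is therefore an orthonormal basis. Since
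\[
\A=-x^{-2\kappa}\left[\left(x\partial_x-\tfrac{1-\alpha-\beta}{2}\right)^2-\kappa^2\nu^2\right],
\]
Bessel's equation gives $\A\Phi_k=\lambda_k\Phi_k$. By \eqref{recur}, the function $(x^a\Phi_k)'$ vanishes at $x=1$ and is $O(x^{2\kappa-1})$ at $x=0$. Hence $(a\Phi_k+\Phi_k')(1)=0$, and $[\Phi_k,x^{-a}]=-x^{1+2\kappa\nu}(x^a\Phi_k)'$ tends to $0$ at $x=0$.

For $s\in\R$, let $\HH^s$ be the space of series $z=\sum_{k\ge0}z_k\Phi_k$ with $\|z\|_{\HH^s}^2:=z_0^2+\sum_{k\ge1}\lambda_k^sz_k^2<\infty$. Thus $\HH^0=L^2_\beta$, and $\HH^{-s}$ is the dual of $\HH^s$. We set
\[
S(t)z:=\sum_{k\ge0}\e^{-\lambda_kt}z_k\Phi_k,\qquad \OO_a(z):=\lim_{x\to0^+}x^az(x).
\]

\subsection{Notion of weak solutions for both systems}
\begin{definition}\label{weak}
Let $u_0\in L^2_\beta$, $f\in L^2(0,T)$ and $s>\nu$. We call $u\in C([0,T];\HH^{-s})$ a weak solution of \eqref{left} if
\begin{equation}\label{transp}
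\langle u(t),z\rangle_{\HH^{-s},\HH^s}=\langle u_0,S(t)z\rangle_\beta+\int_0^tf(t')\,\OO_a\big(S(t-t')z\big)\dd t'\qquad\text{for all }t\in(0,T],\ z\in\HH^s .
\end{equation}
For \eqref{right} one takes $s=0$ and replaces $\OO_a$ by the limit as $x\to1^-$.
\end{definition}

Functions on $(0,T)$ are extended by zero to $\R$, and we write $\widehat g(\lambda):=\int_\R g(t)\e^{-\lambda t}\dd t$.

\begin{proposition}\label{reduction}
Let $u_0=\sum_{k\ge0}b_k\Phi_k\in L^2_\beta$ and $f\in L^2(0,T)$. Then \eqref{left} has a unique weak solution. It vanishes at time $T$ if and only if $g(t):=f(T-t)$ satisfies
\begin{equation}\label{moments}
\widehat g(\lambda_k)=-b_k\e^{-\lambda_kT}/\omega_k,\qquad k\ge0 .
\end{equation}
The same holds for \eqref{right}, with $\Phi_k(1)$ in place of $\omega_k$.
\end{proposition}

\begin{proof}
Taking $z=\Phi_k$ in \eqref{transp} shows that the coefficients of a solution must be
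\begin{equation}\label{duhamel}
u_k(t)=b_k\e^{-\lambda_kt}+\omega_k\int_0^tf(t')\e^{-\lambda_k(t-t')}\dd t' .
\end{equation}
This gives uniqueness and \eqref{moments}.

For existence, note that $\omega_k=O(j_k^{\nu+1/2})$ by \eqref{asym}. So \eqref{zeros} and $s>\nu$ give $\sum_{k\ge1}\lambda_k^{-s-1}\omega_k^2<\infty$. As $|u_k(t)|\le|b_k|+\omega_k\lambda_k^{-1/2}\|f\|_{L^2}$ for $k\ge1$, the series $u(t):=\sum u_k(t)\Phi_k$ converges in $\HH^{-s}$, uniformly in $t$. Let $z\in\HH^s$. Since $|E_\nu|\le1$, dominated convergence gives $\OO_a(S(t)z)=\sum z_k\omega_k\e^{-\lambda_kt}$ for $t>0$, and this series converges absolutely in $L^2(0,T)$ by the Cauchy--Schwarz inequality. Multiplying \eqref{duhamel} by $z_k$ and summing, we obtain \eqref{transp}.

For \eqref{right} the same argument works with $s=0$, because $|\Phi_k(1)|=\sqrt{2\kappa}$ for $k\ge1$.
\end{proof}

\section{Control at the left endpoint}\label{secleft}

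\subsection{Upper estimate of the cost of the null controllability}
Differentiating \eqref{product} at $x=j_k$ and using \eqref{recur} and \eqref{omega}, we find
\begin{equation}\label{Pk}
P_k:=\prod_{l\ge1,\ l\ne k}\left|1-\frac{\lambda_k}{\lambda_l}\right|=\frac{2^\nu\Gamma(\nu+2)|J_\nu(j_k)|}{j_k^\nu}=\frac{(\nu+1)\sqrt{2\kappa}}{\omega_k},\qquad k\ge1 .
\end{equation}

We shall cancel the eigenvalue $\lambda_l$ by a difference operator with step $h_l$ and norm at most $\coth(\lambda_lh_l/2)$. The first task is to choose the steps. Let
\[
\gamma:=\frac{\Gamma(1/4)^4}{4\pi^3}=1.393\ldots
\]

\begin{lemma}\label{steps}
For every $L>0$ there are numbers $h_l>0$, $l\ge1$, such that
\[
\sum_{l\ge1}h_l\le L\qquad\text{and}\qquad\prod_{l\ge1}\coth\frac{\lambda_lh_l}{2}\le\exp\left(\frac{\gamma}{\kappa^2L}\right).
\]
\end{lemma}

\begin{proof}
Let $R>0$ and $A:=(\kappa\pi R)^2$, and define $h_l$ by $\sinh(\lambda_lh_l)=\lambda_l/A$. Since $\log\coth(y/2)=\arsinh(1/\sinh y)$ for $y>0$,
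\[
h_l=\frac{\arsinh(\lambda_l/A)}{\lambda_l},\qquad\log\coth\frac{\lambda_lh_l}{2}=\arsinh\frac{A}{\lambda_l}.
\]
Both expressions are decreasing functions of $\lambda_l$, and $\lambda_l/A\ge(l/R)^2$ by \eqref{zeros}. Comparing sums with integrals, we get
\[
\sum_{l\ge1}h_l\le\frac RA\int_0^\infty\frac{\arsinh(x^2)}{x^2}\dd x,\qquad
\sum_{l\ge1}\log\coth\frac{\lambda_lh_l}{2}\le R\int_0^\infty\arsinh(x^{-2})\dd x .
\]
The substitution $x\mapsto1/x$ exchanges the two integrals. By an integration by parts, their common value is
\[
2\int_0^\infty\frac{\mathrm{d}x}{\sqrt{1+x^4}}=\frac{\Gamma(1/4)^2}{2\sqrt\pi}=\pi\sqrt\gamma .
\]
Now take $R=\sqrt\gamma/(\pi\kappa^2L)$.
\end{proof}

\begin{proposition}\label{solve}
Let $L,h>0$ with $L+2h\le T$, and let $(m_k)_{k\ge0}$ be real numbers such that
\[
B:=\exp\left(\frac{\gamma}{\kappa^2L}\right)\left(\frac{|m_0|}{h}+\sum_{k\ge1}\frac{|m_k|\,\e^{\lambda_k(L+h)}}{h^2\lambda_kP_k}\right)<\infty .
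\]
Then there is $g\in L^\infty(0,T)$ with $\|g\|_\infty\le B$ and $\widehat g(\lambda_k)=m_k$ for all $k\ge0$.
\end{proposition}

\begin{proof}
With the steps of Lemma \ref{steps}, define commuting operators on bounded, compactly supported functions by
\[
D_l\phi(t):=\frac{\phi(t-h_l)-\e^{-\lambda_lh_l}\phi(t)}{1-\e^{-\lambda_lh_l}},\qquad l\ge1 .
\]
The operator $D_l$ extends the support by at most $h_l$ to the right, and $\|D_l\phi\|_\infty\le\coth(\lambda_lh_l/2)\|\phi\|_\infty$. Moreover $\widehat{D_l\phi}=d_l\,\widehat\phi$, where
\[
d_l(\lambda)=\frac{\e^{-\lambda h_l}-\e^{-\lambda_lh_l}}{1-\e^{-\lambda_lh_l}}
=\left(1-\frac{\lambda}{\lambda_l}\right)\e^{-\lambda h_l}\,\frac{\int_0^{h_l}\e^{(\lambda-\lambda_l)t}\dd t}{\int_0^{h_l}\e^{-\lambda_lt}\dd t}.
\]
In particular,
\begin{equation}\label{symbol}
d_l(0)=1,\qquad d_l(\lambda_l)=0,\qquad|d_l(\lambda)|\ge\left|1-\frac{\lambda}{\lambda_l}\right|\e^{-\lambda h_l}\quad\text{for }\lambda\ge0 .
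\end{equation}

Let $\phi_0:=\mathbf 1_{(0,h)}$, and let $\phi_k:=\mathbf 1_{(0,h)}-\mathbf 1_{(h,2h)}$ for every $k\ge1$. Then $\widehat\phi_0(0)=h$, while for $k\ge1$
\[
\widehat\phi_k(0)=0,\qquad\widehat\phi_k(\lambda_k)=\frac{4\sinh^2(\lambda_kh/2)}{\lambda_k}\,\e^{-\lambda_kh}\ge h^2\lambda_k\e^{-\lambda_kh}.
\]
Fix $N\ge1$ and put
\[
\psi_k:=\Big(\prod_{1\le l\le N,\ l\ne k}D_l\Big)\phi_k,\qquad0\le k\le N .
\]
By Lemma \ref{steps}, $\psi_k$ is supported in $[0,L+2h]\subset[0,T]$ and $\|\psi_k\|_\infty\le\exp(\gamma/(\kappa^2L))$. By \eqref{symbol} and the choice of $\phi_k$, we have $\widehat\psi_k(\lambda_l)=0$ whenever $0\le l\le N$ and $l\ne k$. Also
\[
\widehat\psi_0(0)=h,\qquad|\widehat\psi_k(\lambda_k)|\ge h^2\lambda_kP_k\,\e^{-\lambda_k(L+h)},\quad1\le k\le N,
\]
because the factors of $P_k$ with $l>N$ lie in $(0,1)$. Consequently
\[
g_N:=\sum_{k=0}^N\frac{m_k}{\widehat\psi_k(\lambda_k)}\,\psi_k
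\]
satisfies $\|g_N\|_\infty\le B$ and $\widehat g_N(\lambda_k)=m_k$ for $0\le k\le N$. A subsequence of $(g_N)$ converges weakly-$*$ in $L^\infty(0,T)$, and its limit has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts (1) and (2)]
It remains to fit $L$ and $h$ to the form of $M$. Put $\tau:=\kappa^2T$ and $\varepsilon:=\frac18\min(1,\sqrt\tau)$. Since $\kappa\sqrt{T/(1+T)}\le8\varepsilon$, we have
\[
M\ge\exp(3/\tau-\varepsilon\lambda_1T)\qquad\text{for all }\delta\in(0,1).
\]
Choose
\[
(L,h):=\begin{cases}(0.48\,T,\ 0.01\,T)&\text{if }\varepsilon\le0.01,\\ (T/4,\ T/8)&\text{if }\varepsilon>0.01.\end{cases}
\]
In both cases $L+2h\le T$, $L+h\le(\frac12-\varepsilon)T$, and
\[
(\kappa^2h)^{-2}\exp\left(\frac{\gamma}{\kappa^2L}\right)\le c\,\e^{3/\tau}.
\]
Indeed, in the first case the left side is at most $10^4\tau^{-2}\e^{2.92/\tau}$. In the second case it equals $64\tau^{-2}\e^{4\gamma/\tau}$, which is bounded because $\sqrt\tau>0.08$. Combining these inequalities with $\lambda_k\ge\lambda_1$ gives
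\begin{equation}\label{choice}
\exp\left(\frac{\gamma}{\kappa^2L}\right)\frac{\e^{-\lambda_k(T-L-h)}}{h^2\lambda_k}\le c\,M\kappa^2\,\frac{\e^{-\lambda_kT/2}}{j_k^2},\qquad k\ge1 .
\end{equation}

Let $u_0=\sum b_k\Phi_k\in L^2_\beta$ and $m_k:=-b_k\e^{-\lambda_kT}/\omega_k$. By \eqref{Pk} and \eqref{choice}, the terms of $B$ with $k\ge1$ add up to at most
\[
\frac{c\,M\kappa^{3/2}}{\nu+1}\,\e^{-\lambda_1T/2}\sum_{k\ge1}\frac{|b_k|}{j_k^2}\le\frac{c\,M\kappa^{3/2}}{\nu+1}\,\e^{-\lambda_1T/2}\,\|u_0\|_\beta ,
\]
where we used $j_k\ge k\pi$. So $B<\infty$, and Propositions \ref{solve} and \ref{reduction} provide a null control with $\|f\|_{L^2(0,T)}\le T^{1/2}B$. This proves part (1). If $u_0\perp\Phi_0$, then $m_0=0$, and part (2) follows because $\kappa^{3/2}\le\kappa^{-5/2}$.
\end{proof}

\subsection{Lower estimate of the cost of the null controllability}
\begin{proposition}\label{lower}
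If $g\in L^2(0,T)$ and $\widehat g(\lambda_k)=0$ for all $k\ge0$ with $k\ne1$, then
\[
T^{1/2}\|g\|_{L^2(0,T)}\ge\frac1{2\e}\left(1+\frac{j_2^2}{j_1^2}\right)\exp\left(\frac{3j_2}{10}-\frac{\lambda_2T}{2}\right)|\widehat g(\lambda_1)| .
\]
\end{proposition}

\begin{proof}
For $t\ge0$ define
\[
G_0(t):=1,\qquad G_N(t):=\lambda_N\int_0^t\e^{-\lambda_N(t-t')}G_{N-1}(t')\dd t',\quad N\ge1 .
\]
The $N$-th integral operator preserves positivity, and for $\lambda\ne\lambda_N$ it maps $\e^{-\lambda t}$ to $(\e^{-\lambda t}-\e^{-\lambda_Nt})/(1-\lambda/\lambda_N)$. Two facts follow by induction. First, for $N\ge1$ the function $G_N$ is a linear combination of $\e^{-\lambda_0t},\dots,\e^{-\lambda_Nt}$, in which $\e^{-\lambda_1t}$ has coefficient $-\prod_{k=2}^N(1-\lambda_1/\lambda_k)^{-1}$. Second, taking $\lambda=-\sigma$ with $\sigma>0$,
\[
0\le G_N(t)\le\e^{\sigma t}\prod_{k=1}^N(1+\sigma/\lambda_k)^{-1}.
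\]
Hence
\[
|\widehat g(\lambda_1)|\prod_{k=2}^N\left(1-\frac{\lambda_1}{\lambda_k}\right)^{-1}=\left|\int_0^Tg\,G_N\dd t\right|\le T^{1/2}\|g\|_{L^2(0,T)}\,\e^{\sigma T}\prod_{k=1}^N\left(1+\frac{\sigma}{\lambda_k}\right)^{-1}.
\]
We take $\sigma=\lambda_2/2$ and let $N\to\infty$ to obtain
\[
T^{1/2}\|g\|_{L^2(0,T)}\ge\frac12\left(1+\frac{j_2^2}{j_1^2}\right)\Pi\,\e^{-\lambda_2T/2}\,|\widehat g(\lambda_1)|,\qquad
\Pi:=\prod_{k\ge2}\frac{1+j_2^2/(2j_k^2)}{1-j_1^2/j_k^2}.
\]

To estimate $\Pi$, put $n:=\nu+6$. By \eqref{zeros} we have $j_1^2\ge n(n-4)$, and then \eqref{rayleigh} gives
\[
\sum_{k\ge2}\frac1{j_k^2}\ge\frac{1}{4(n-4)}-\frac1{n(n-4)}=\frac1{4n}.
\]
Now $\log(1+x)\ge3x/4$ on $[0,\frac12]$ and $-\log(1-x)\ge x$ on $[0,1)$. Together with the inequality of arithmetic and geometric means, this yields
\[
\log\Pi\ge\frac1{4n}\left(\frac38j_2^2+j_1^2\right)\ge\frac{3j_2^2}{32n}+\frac n4-1\ge\sqrt{\frac3{32}}\,j_2-1\ge\frac{3j_2}{10}-1 .\qedhere
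\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part (3)]
Let $f$ be any null control for the unit vector $u_0=\Phi_1$. By \eqref{moments}, Proposition \ref{lower} applies to $g(t)=f(T-t)$, and $|\widehat g(\lambda_1)|=\e^{-\lambda_1T}/\omega_1$. Insert the value \eqref{omega} of $\omega_1$ and use $\frac3{10}>\frac12-\frac{\log2}{\pi}$.
\end{proof}

\begin{remark}
In \cite[Section 3.2]{GL}, the factor $(j_{k+1}-j_k)^{-1}$ in front of a negative integral is replaced by $\pi^{-1}$ in an upper estimate. That step requires $j_{k+1}-j_k\le\pi$, whereas these gaps exceed $\pi$ because $\nu+1>\frac12$. The proof above uses no bound on the gaps, and it confirms the inequality stated there.
\end{remark}

\section{Control at the right endpoint}\label{secright}

\subsection{Upper estimate of the cost of the null controllability}
Keep the same $L$ and $h$, and apply Proposition \ref{solve} with $m_k:=-b_k\e^{-\lambda_kT}/\Phi_k(1)$. Let $\rho:=(2\nu+1)/4$. From \eqref{Pk}, Lemma \ref{sonin} and the inequality $x^\rho\e^{-x}\le(\rho/\e)^\rho$ at $x=\lambda_kT/4$, we get for $k\ge1$
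\[
\frac{\e^{-\lambda_kT/4}}{|\Phi_k(1)|P_k}\le\frac{j_k^{2\rho+1}\e^{-\lambda_kT/4}}{\sqrt{2\kappa}\,2^\nu\Gamma(\nu+2)}\le\frac{j_k}{\kappa^{\nu+1}\Gamma(\nu+2)}\left(\frac{\rho}{T\e}\right)^\rho .
\]
By \eqref{choice}, the terms of $B$ with $k\ge1$ therefore add up to at most
\[
\frac{c\,M\kappa^2}{\kappa^{\nu+1}\Gamma(\nu+2)}\left(\frac{\rho}{T\e}\right)^\rho\e^{-\lambda_1T/4}\sum_{k\ge1}\frac{|b_k|}{j_k}.
\]
The last sum is at most $\|u_0\|_\beta$ by the Cauchy--Schwarz inequality, and $\kappa\le1$. Parts (1) and (2) of Theorem \ref{second} follow as before.

\subsection{Lower estimate of the cost of the null controllability}
Let $f$ be a null control of \eqref{right} for $u_0=\Phi_1$. Proposition \ref{lower} applies to $g(t)=f(T-t)$, now with $|\widehat g(\lambda_1)|=\e^{-\lambda_1T}/\sqrt{2\kappa}$. This proves part (3) of Theorem \ref{second}.\qed

\appendix
\section{Bessel functions}
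Here $\nu>0$ and $j_k=j_{\nu+1,k}$. The function $J_\nu$ solves $x^2y''+xy'+(x^2-\nu^2)y=0$, and $|E_\nu(x)|\le1$ for $x\ge0$ \cite[\S3.31]{Watson}. The recurrence formulas \cite[\S3.2]{Watson} give
\begin{equation}\label{recur}
(x^{-\nu}J_\nu(x))'=-x^{-\nu}J_{\nu+1}(x),\qquad J_{\nu+1}'(j_k)=J_\nu(j_k).
\end{equation}
The zeros $j_k$ are simple, and by \cite[\S15.41]{Watson}
\begin{equation}\label{product}
\Gamma(\nu+2)\left(\frac2x\right)^{\nu+1}J_{\nu+1}(x)=\prod_{k\ge1}\left(1-\frac{x^2}{j_k^2}\right).
\end{equation}
Comparing the coefficients of $x^2$ gives Rayleigh's formula
\begin{equation}\label{rayleigh}
\sum_{k\ge1}\frac1{j_k^2}=\frac1{4(\nu+2)}.
\end{equation}
We also use
\begin{equation}\label{zeros}
j_k\ge k\pi,\qquad j_1^2>(\nu+2)(\nu+6).
\end{equation}
The first inequality holds because $j_{p,k}$ increases with the order $p$ \cite[\S15.6]{Watson} and $j_{1/2,k}=k\pi$. The second is the case $p=\nu+1$ of Lorch's inequality $j_{p,1}^2>(p+1)(p+5)$, $p>-1$ \cite{Lorch}.

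For fixed $p$ we have $\sqrt{\pi x/2}\,J_p(x)=\cos(x-p\pi/2-\pi/4)+O(1/x)$ as $x\to\infty$ \cite[\S7.21]{Watson}. Thus $x(J_\nu^2+J_{\nu+1}^2)\to2/\pi$, and in particular
\begin{equation}\label{asym}
j_kJ_\nu(j_k)^2\to2/\pi\qquad\text{as }k\to\infty .
\end{equation}
Finally, the Fourier--Dini system
\begin{equation}\label{dini}
\sqrt{2(\nu+1)}\,r^\nu,\qquad\frac{\sqrt2\,J_\nu(j_kr)}{|J_\nu(j_k)|},\quad k\ge1,
\end{equation}
is an orthonormal basis of $L^2((0,1);r\dd r)$, see \cite[Chapter XVIII]{Watson} and \cite{Hoch}.

The next bound comes from Sonin's classical monotonicity argument. It is needed only for Theorem \ref{second}.

\begin{lemma}\label{sonin}
For all $\nu>0$ and $k\ge1$ we have $|J_\nu(j_k)|\ge j_k^{-3/2}$.
\end{lemma}

\begin{proof}
The function $w(x):=\sqrt x\,J_{\nu+1}(x)$ solves $w''+qw=0$ with $q(x):=1-((\nu+1)^2-\frac14)x^{-2}$. On $[j_1,\infty)$ we have $q'>0$, and $q(x)\ge11x^{-2}$ by \eqref{zeros}. So $W:=w^2+(w')^2/q$ satisfies $W'=-q'(w')^2/q^2\le0$ there, and $W\ge\limsup_{x\to\infty}w(x)^2=2/\pi$. At $x=j_k$ this reads $j_kJ_\nu(j_k)^2\ge2q(j_k)/\pi\ge j_k^{-2}$.
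\end{proof}

\begin{thebibliography}{99}
\bibitem{BHV} U. Biccari, V. Hern\'andez-Santamar\'ia and J. Vancostenoble, \emph{Existence and cost of boundary controls for a degenerate/singular parabolic equation}, arXiv:2001.11403.
\bibitem{CMV1} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{The cost of controlling degenerate parabolic equations by boundary controls}, arXiv:1511.06857.
\bibitem{CMV2} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{Precise estimates for biorthogonal families under asymptotic gap conditions}, arXiv:1706.02435.
\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.
\bibitem{GL} L. Galo-Mendoza and M. L\'opez-Garc\'ia, \emph{Boundary controllability for a 1D degenerate parabolic equation with a Robin boundary condition}, arXiv preprint, August 2023.
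\bibitem{Guichal} E. N. G\"uichal, \emph{A lower bound of the norm of the control operator for the heat equation}, J. Math. Anal. Appl. 110 (1985), 519--527.
\bibitem{Haraux} A. Haraux, \emph{S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire}, J. Math. Pures Appl. 68 (1989), 457--465.
\bibitem{Hoch} H. Hochstadt, \emph{The mean convergence of Fourier--Bessel series}, SIAM Rev. 9 (1967), 211--218.
\bibitem{Lorch} L. Lorch, \emph{Some inequalities for the first positive zeros of Bessel functions}, SIAM J. Math. Anal. 24 (1993), 814--823.
\bibitem{Marbach} F. Marbach, \emph{Time-iteration methods for controllability}, arXiv:2602.19272.
\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, \emph{Null controllability of the heat equation using flatness}, arXiv:1310.6179.
\bibitem{Moyano} I. Moyano, \emph{Flatness for a strongly degenerate 1-D parabolic equation}, arXiv:1507.05582.
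\bibitem{SS} N. C. Singer and W. P. Seering, \emph{Preshaping command inputs to reduce system vibration}, J. Dyn. Syst. Meas. Control 112 (1990), 76--82.
\bibitem{Smith} O. J. M. Smith, \emph{Posicast control of damped oscillatory systems}, Proc. IRE 45 (1957), 1249--1255.
\bibitem{TT} G. Tenenbaum and M. Tucsnak, \emph{New blow-up rates for fast controls of Schr\"odinger and heat equations}, J. Differential Equations 243 (2007), 70--100.
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\end{thebibliography}

\end{document}
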